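# Normal vectors of binary discrimination methods for arbitrary sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolivar-Cime and Marron showed that, for Gaussian classes of fixed sizes in growing dimension, four linear discrimination methods make the same limiting angle with the difference of the class means. We let the sample sizes, the dimension and the common covariance matrix vary arbitrarily. Whenever the margin is not too small, the normal vectors of the Support Vector Machine and of Distance Weighted Discrimination are asymptotically ridge versions of Fisher's direction, with two deterministic ridge parameters that we identify. We also find, for each method, the sharp range of sample sizes in which the original angle formula holds. The four ranges are different, and inside them the formula extends to sub-Gaussian data. Regularized Logistic Regression satisfies the formula for all penalties in the range of the Support Vector Machine, which answers a question of Bolivar-Cime and Marron.

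*AMS subject classifications:* primary 62H30; secondary 62E20.

*Keywords:* Binary discrimination, Effective rank, High dimensional data, Imbalanced classes.

## 1. Introduction

The subject of this paper is the direction of the separating hyperplane in two-class discrimination of $d$-dimensional data. The methods considered are Mean Difference (MD), the Support Vector Machine (SVM), Distance Weighted Discrimination (DWD), Maximal Data Piling (MDP) and Regularized Logistic Regression (RLR).

Using the geometric representation of Hall et al. [9], Bolivar-Cime and Marron [4, Theorem 3.1] proved that the angle between the normal vector of any of the first four methods and the difference $v$ of the population means is asymptotically

$$\theta_0=\arccos\frac{\|v\|}{(\|v\|^2+\gamma\operatorname{tr}\Sigma)^{1/2}},\qquad \gamma=\frac1m+\frac1n. \tag{1}$$

Their classes are Gaussian with fixed sizes $m$ and $n$. The common covariance matrix $\Sigma$ is diagonal with bounded entries, and $\operatorname{tr}\Sigma/d$ has a positive limit. They left the case of RLR open.

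Bolivar-Cime and Cordova-Rodriguez [3] extended the theorem to data with a geometric representation, still for fixed sample sizes. In that framework Nakayama et al. [17] studied the bias of SVM, and Nakayama [16] found its random limit under a spiked model. Growing samples have been treated in three main settings:

- Wang and Thrampoulidis [22] and Cao et al. [5] allow a general $\Sigma$, under conditions that make every observation a support vector. These require the *effective rank* $r=\operatorname{tr}\Sigma/\|\Sigma\|$ to exceed the total sample size.
- Huang and Yang [10] and Kammoun and Alouini [12] take sample sizes proportional to $d$.
- Lyu et al. [14], whose work is closest to ours, also analyse SVM for highly imbalanced classes, with identity covariance and with $m$, $n$ and $\|v\|$ powers of $d$.

Here no relation among $m$, $n$, $d$ and $\Sigma$ is imposed in advance. After recalling the methods in Section 2, we show in Section 3 that the SVM and DWD normal vectors are asymptotically parallel to $(I+t\Sigma)^{-1}u$, where $u$ is the MD vector and each method has its own deterministic $t$. Formula (1) is the case $t=0$. For Gaussian data with $m\le n$ and $r\to\infty$, we obtain the following ranges in which (1) holds for every $\Sigma$ and $v$.

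| Method | Range of validity of (1) |
|---|---|
| MD | all $m,n$ |
| DWD | $m=o(r)$ and $\limsup 2m\log_+(n/r)/r<1$ |
| SVM, and RLR for all penalties | $m\log(2+n/r)=o(r)$ |
| MDP | $n=o(r)$ |

Here $\log_+=\max(\log,0)$. The conditions are also necessary, except that we do not treat the boundary case where the upper limit for DWD equals one. Section 4 contains an example in which MD, DWD and SVM have three different limiting angles. The results are discussed in Section 5 and proved in Section 6.

## 2. Binary discrimination methods

The training vectors $x_1,\dots,x_N\in\mathbb R^d$ have labels $y_i=\pm1$. The two classes have index sets $I_\pm$, sizes $n_+=m$ and $n_-=n$, and sample means $\bar x_\pm$. Without loss of generality $m\le n$. In a formula involving an index $i$, the sign $\pm$ is that of $y_i$. Put

$$u=\bar x_+-\bar x_-,\qquad \eta_i=y_i(x_i-\bar x_\pm).$$

The residuals of the hyperplane $\langle w,x\rangle+b=0$ are

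$$\rho_i=y_i(\langle w,x_i\rangle+b)=a_\pm+\langle w,\eta_i\rangle,\qquad a_++a_-=\langle w,u\rangle, \tag{2}$$

where $a_\pm$ are the class averages of the $\rho_i$. Choosing $b$ amounts to splitting $\langle w,u\rangle$ into $a_+$ and $a_-$. Define

$$D_\pm(w)=\max_{i\in I_\pm}\{-\langle w,\eta_i\rangle\}\ge0,\qquad V_\pm(w)=\frac1{n_\pm}\sum_{i\in I_\pm}\langle w,\eta_i\rangle^2 .$$

The hyperplane separates the classes if and only if $a_\pm>D_\pm(w)$. We write $\hat w$ for the unit normal vector of the method under discussion. As in [4], SVM and DWD are taken in their versions for separable data.

### 2.1. Support Vector Machine

The SVM normal vector [7] attains the *margin*

$$\hat M=\max_{\|w\|\le1}\{\langle w,u\rangle-D_+(w)-D_-(w)\}. \tag{3}$$

This is the distance between the convex hulls of the classes [2]. It is positive exactly when the data are separable.

### 2.2. Distance Weighted Discrimination

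The DWD hyperplane [15] minimizes $\sum_i1/\rho_i$ among separating hyperplanes with $\|w\|\le1$. For separable data, both this problem and (3) are convex and all their solutions have $\|w\|=1$. Hence both normal vectors are unique.

### 2.3. Mean Difference and Maximal Data Piling

The MD normal vector is $u$. The MDP normal vector [1] is the projection of $u$ onto the orthogonal complement of the span of the $\eta_i$.

### 2.4. Regularized Logistic Regression

For a penalty $\tau>0$, the RLR hyperplane [13] minimizes $\sum_i\log(1+e^{-\rho_i})+\tau\|w\|^2/2$ over all $(w,b)$.

## 3. Asymptotic results for the normal vectors

We assume that

$$x_i=\mu_\pm+\Sigma^{1/2}z_i,\qquad v=\mu_+-\mu_-\neq0, \tag{4}$$

with $\Sigma$ positive definite. The entries $z_{ij}$ of the $z_i$ are independent with mean zero and variance one. They satisfy $Ee^{sz_{ij}}\le e^{\kappa^2s^2/2}$ for all real $s$ and a fixed $\kappa$. In the Gaussian case $\kappa=1$.

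All limits are taken along an arbitrary sequence of such models, and $m,n,d,\Sigma,v$ may all vary. By rescaling the data **we assume $\|\Sigma\|=1$**, so that $r=\operatorname{tr}\Sigma\ge1$. Put

$$\Delta^2=\|v\|^2+\gamma r,\qquad \ell=\sqrt{\log(2+\Delta)},\qquad R_\pm=\sqrt{2\log_+(n_\pm/r)},\qquad R=R_++R_- .$$

Let $\sigma(w)=\|\Sigma^{1/2}w\|$ and $T_t=(I+t\Sigma)^{-1}$ for $t\ge0$. In an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$, let $u_*$ be the deterministic vector with coordinates $(v_j^2+\gamma\lambda_j)^{1/2}$. Then $\|f(\Sigma)u_*\|^2=E\|f(\Sigma)u\|^2$ for every function $f$, and $\|u_*\|=\Delta$. Define

$$p(t)=\|T_tu_*\|,\qquad q(t)=t\,\sigma(T_tu_*),\qquad w_t^*=T_tu_*/p(t),$$

$$A(t)=\langle w_t^*,u_*\rangle,\qquad B(t)=\sigma(w_t^*),\qquad \theta(t)=\arccos\frac{v^\top T_tv}{\|v\|\,p(t)} .$$

Note that $\theta(0)=\theta_0$. The functions $p$ and $q$ are continuous and strictly monotone: $p$ decreases from $\Delta$ to $0$, and $q$ increases from $0$ to $q(\infty)=(v^\top\Sigma^{-1}v+\gamma d)^{1/2}$.

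If $R<q(\infty)$, define $t_S$ and $M$ by

$$q(t_S)=R,\qquad M=p(t_S). \tag{5}$$

Otherwise put $M=0$. When $M>0$, let $t_D$ be the optimal $t$ in the three-variable problem

$$\text{minimize }\ \frac m{a_+}+\frac n{a_-}\quad\text{subject to }\ t\ge0,\ \ a_\pm>0,\ \ a_++a_-=A(t),\ \ a_\pm\ge R_\pm B(t). \tag{6}$$

We show in Section 6 that, if $\Sigma\ne I$, then $t_D$ exists, is unique and satisfies $t_D\le t_S$. If $\Sigma=I$, all values of $t$ give the same direction and we put $t_D=0$.

**Theorem 3.1.** *Suppose that the data (4) are Gaussian.*

(a) *With no further assumption, $\hat M=M+O_P(\ell)$.*

(b) *If $M/\ell\to\infty$, then the data are separable with probability tending to one, and*

$$\operatorname{Angle}(\hat w,T_tu)\xrightarrow{P}0,\qquad \operatorname{Angle}(\hat w,v)-\theta(t)\xrightarrow{P}0,$$

*where $t=t_S$ for SVM and $t=t_D$ for DWD.*

By (a), the hypothesis of (b) says exactly that the observed margin is of larger order than $\sqrt{\log(2+\Delta)}$.

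In the setting of [4] we have $r\to\infty$ with $m,n$ fixed. Hence eventually $R=0$ and $t_S=t_D=0$, while $M=\Delta\to\infty$. In general $t_S>0$ as soon as $n>r$, whereas DWD can remain at the MD direction much longer. Indeed, the objective in (6) is at least $(\sqrt m+\sqrt n)^2/\Delta$, so $t_D=0$ whenever $R_\pm B(0)\le\Delta\sqrt{n_\pm}/(\sqrt m+\sqrt n)$ for both signs.

We next determine when the conclusion of [4] persists. We say that *formula (1) holds* for a method if its normal vector is defined with probability tending to one and $\operatorname{Angle}(\hat w,v)-\theta_0\to0$ in probability. The method is then consistent (the angle tends to $0$) if and only if $m\|v\|^2/r\to\infty$. It is strongly inconsistent (the angle tends to $\pi/2$) if and only if $m\|v\|^2/r\to0$.

**Theorem 3.2.** *Assume (4), not necessarily Gaussian, and let $r\to\infty$. Formula (1) holds*

(a) *for MD, whatever $m$ and $n$ are;*

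(b) *for DWD, if $m=o(r)$ and $\limsup 2\kappa^2m\log_+(n/r)/r<1$;*

(c) *for SVM, and for RLR uniformly in $\tau>0$, if $m\log(2+n/r)=o(r)$;*

(d) *for MDP, if $n=o(r)$.*

All four conditions hold for fixed $m$ and $n$. Thus Theorem 3.2 contains Theorem 3.1 of [4] and answers the question about RLR, even for a penalty chosen from the data.

To show that the conditions are sharp, we use

$$\Sigma=\operatorname{diag}(I_k,\lambda_0I_{d-k}),\qquad d>k,\qquad 0<\lambda_0\le(d+N)^{-2}, \tag{7}$$

for which $r=k+o(1)$ as $k\to\infty$.

**Theorem 3.3.** *Let $m\le n$ and $k\to\infty$ be any sequences of positive integers. Let the data be Gaussian with covariance (7) and $d\ge N$. There is a sequence of vectors $v$ for which formula (1) fails*

(a) *for DWD, if $m\ne o(k)$ or $\limsup2m\log_+(n/k)/k>1$;*

(b) *for SVM, and for RLR with a suitable sequence of penalties, if $m\log(2+n/k)\ne o(k)$;*

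(c) *for MDP, if $n\ne o(k)$.*

Since $d\ge N$, all the methods are defined almost surely here. The failure therefore lies in the value of the angle.

The geometry behind Theorem 3.1 is given by the next lemma. It says that, for the purpose of separation, each class acts as the ellipsoid $\bar x_\pm+R_\pm\Sigma^{1/2}\{x:\|x\|\le1\}$.

**Lemma 3.1.** *Suppose that the data are Gaussian.*

(a) $\sup_{\|w\|\le1}\{R_\pm\sigma(w)-D_\pm(w)\}=O_P(1)$.

(b) *For every deterministic unit vector $w^*$ with $R\sigma(w^*)\le\Delta$, there is a random vector $w$ such that*

$$\|w\|\le1+O_P\big(1/(2+\Delta)\big),\qquad \langle w,u\rangle\ge\langle w^*,u_*\rangle-O_P(\ell),$$

$$D_\pm(w)\le R_\pm\sigma(w^*)+O_P(\ell),\qquad V_\pm(w)=O_P(1).$$

It is classical that a large sample from a fixed Gaussian law fills an ellipsoid of radius $\sqrt{2\log n}$; see Goodman [8]. Chaudhuri et al. [6] applied extreme value theory to SVM with imbalanced classes. It is also known that separating two ellipsoids leads to directions of Fisher type [20]. The point of Lemma 3.1 is that it is uniform in all the parameters and that the relevant radius is $\sqrt{2\log_+(n/r)}$. The radius is smaller because a negligible change of direction can move $o(r)$ extreme observations out of the way.

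## 4. An example

**Proposition 4.1.** *Let the data be Gaussian with covariance (7). Suppose that $m=o(k)$ and $2m\log_+(n/k)/k\to L\in(0,\infty]$. Let $v=c\sqrt{k/m}\,\mathbf e_d$, where $c>0$ is fixed and $\mathbf e_j$ is the $j$th coordinate vector. Then*

$$\operatorname{Angle}(\hat w,v)\xrightarrow{P}\begin{cases}\arctan(1/c),&\text{for MD, and for DWD if }\sqrt L\le1+c^2;\\ \arctan\big(c/(\sqrt L-1)\big),&\text{for DWD if }\sqrt L>1+c^2;\\ \arctan\big((1-\sqrt L)_+/c\big),&\text{for SVM.}\end{cases}$$

For instance, take $m=\lfloor k/\log k\rfloor$, $n=k^3$ and $c=1/2$, so that $L=4$. The limiting angles are about $63.4^\circ$ for MD and $26.6^\circ$ for DWD, while SVM is consistent. This holds both for $d=k+1$, where $\operatorname{tr}\Sigma/d\to1$, and for $d$ arbitrarily large compared with $N$.

## 5. Discussion

The agreement of the methods found in [4] extends far beyond fixed sample sizes, and it ends at a different point for each method. The ranges of validity are nested in the order MD, DWD, SVM, MDP. This is also the order of finite-sample accuracy seen in the simulations of [4]. Leaving the range need not be harmful: in Proposition 4.1 the larger class reveals the shape of $\Sigma$, and SVM benefits from it.

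Following [4], we measured angles to $v$. The proof of Theorem 3.1 gives the angle to any other deterministic direction as well, including the Bayes direction $\Sigma^{-1}v$.

The hypothesis $M/\ell\to\infty$ cannot be replaced by a constant lower bound on $M$. To see this, take $m=n=\lceil c_0k\rceil$ with a small $c_0>0$ in Case 1 of the proof of Theorem 3.3. Then $t_S=t_D=0$ and $M\to2/\sqrt{c_0}$, but (1) fails. Bounded margins arise in the proportional setting of [10,12,14], which our results complement. We have not determined the limiting directions of MDP and RLR outside their ranges, and we have not treated unequal covariance matrices.

## 6. Proofs of results

Throughout, $C$ is a constant depending at most on $\kappa$, and

$$H=2+\Delta+R,\qquad h=2\sqrt{\log H}.$$

Let $\xi_i=y_i\Sigma^{1/2}z_i$ and $\Xi=[\xi_1,\dots,\xi_N]$, and let $\bar\xi_\pm$ be the class averages of the $\xi_i$. Then $\eta_i=\xi_i-\bar\xi_\pm$, $u=v+\bar\xi_++\bar\xi_-$ and $E\|\bar\xi_\pm\|^2=r/n_\pm$.

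For a bounded set $S$ put $G(S)=E\sup_{x\in S}|\langle g,x\rangle|$, where $g$ is a standard normal vector. We use two published inequalities.

**(F1)** (Jeong et al. [11, Theorem 1.1], applied to $\Sigma^{1/2}$ and the matrix with columns $y_iz_i$.) For bounded $S\subset\mathbb R^N$,

$$E\sup_{\beta\in S}\big|\,\|\Xi\beta\|-\sqrt r\,\|\beta\|\,\big|\le C\,G(S).$$

**(F2)** (Schechtman's inequality; see [21, Theorem 11.1.5].) Let $\Gamma$ be a matrix with independent standard normal entries. If $f$ is positively homogeneous and subadditive, and $f(x)\le K\|x\|$ for all $x$, then

$$E\sup_{x\in S}|f(\Gamma x)-Ef(\Gamma x)|\le CK\,G(S).$$

We record four elementary facts. First, (F1) for a single point gives $\|u-v\|=\sqrt\gamma(\sqrt r+O_P(1))$, and $\langle u-v,v\rangle$ has mean zero and variance at most $\gamma\|v\|^2$. Hence $\|u\|^2=\Delta^2+O_P(\sqrt\gamma\,\Delta)$, and

$$\|u\|=\Delta+O_P(\sqrt\gamma),\qquad \langle u,v\rangle/\|v\|=\|v\|+O_P(\sqrt\gamma). \tag{8}$$

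Second, (F1) for the unit vectors supported on $I_\pm$ bounds the operator norm of the corresponding block of $\Xi$ by $\sqrt r+O_P(\sqrt{n_\pm})$. Centering does not increase a sum of squares, so

$$\sup_{\|w\|\le1}V_\pm(w)=O_P(1+r/n_\pm). \tag{9}$$

Third, suppose that $P(X_i>x)\le e^{-x^2/(2s^2)}$ for all $x\ge0$ and all $i$. Integrating the tail gives $E(X_i-as)_+^2\le2s^2e^{-a^2/2}$ for $a\ge0$. Since $n_\pm e^{-R_\pm^2/2}\le r$,

$$E\sum_{i=1}^N\big(X_i-(R_\pm+h)s\big)_+^2\le4s^2r/H^2. \tag{10}$$

Fourth, let $J(a)=m/a_++n/a_-$. Summing the identity $1/\rho=1/a-(\rho-a)/a^2+(\rho-a)^2/(a^2\rho)$ over each class shows that every separating hyperplane satisfies

$$J(a)\le\sum_i\frac1{\rho_i}\le J(a)\Big(1+\frac{\max_\pm V_\pm(w)}{(\min_i\rho_i)^2}\Big). \tag{11}$$

The following lemma removes the effect of extreme observations.

**Lemma 6.1.** *Assume (4). Let $w^\circ\in\mathbb R^d$, $s_\pm\in\mathbb R$ and $\zeta\in\mathbb R^N$ be random, with*

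$$-\langle w^\circ,\eta_i\rangle\le s_\pm+\zeta_i\ \text{ for all }i,\qquad \|\zeta\|=O_P(\sqrt r/H),\qquad V_\pm(w^\circ)=O_P(1).$$

*Then there is a random $w$ with $\|w-w^\circ\|=O_P(1/H)$, $D_\pm(w)\le s_\pm+O_P(1)$ and $V_\pm(w)=O_P(1)$.*

**Proof.** We first prove a restricted eigenvalue bound of the type in [18]. Fix $K\ge2$, put $\chi=\log(2+N/r)$, and let

$$S=\{\beta\in\mathbb R^N:\ \|\beta\|=1,\ \|\beta\|_1\le K^{-1}\sqrt{r/\chi}\}.$$

With $a=(2\chi+4\log K)^{1/2}$, every $\beta\in S$ satisfies

$$|\langle g,\beta\rangle|\le a\|\beta\|_1+\Big(\sum_i(|g_i|-a)_+^2\Big)^{1/2}.$$

The last term has mean at most $2\sqrt Ne^{-a^2/4}\le2\sqrt r/K$. Hence $G(S)\le C\sqrt{r\log K}/K$.

By (F1) and Markov's inequality, with probability at least $1-C\sqrt{\log K}/K$ we have $\|\Xi\beta\|\ge\sqrt r/2$ for all $\beta\in S$. (This is trivial if $S$ is empty.) On that event, considering whether or not $\alpha/\|\alpha\|$ lies in $S$ gives

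$$\sqrt r\,\|\alpha\|\le2\|\Xi\alpha\|+K\sqrt\chi\,\|\alpha\|_1\qquad\text{for all }\alpha\in\mathbb R^N.$$

For a probability vector $\alpha$ we have $\|\Xi\alpha\|\le\|\sum_i\alpha_i\eta_i\|+\max_\pm\|\bar\xi_\pm\|$. Moreover $\|\bar\xi_\pm\|=O_P(\Delta)$ and $\sqrt\chi\le C(1+R)$. Since $K$ is arbitrary,

$$\Lambda:=\max_\alpha\Big(\sqrt r\,\|\alpha\|-2\Big\|\sum_i\alpha_i\eta_i\Big\|\Big)_+=O_P(H),$$

where the maximum is over probability vectors.

Put $\varepsilon=\|\zeta\|/\sqrt r=O_P(1/H)$. By the minimax theorem and the Cauchy–Schwarz inequality,

$$\min_{\|\delta\|\le2\varepsilon}\max_i\{\zeta_i-\langle\delta,\eta_i\rangle\}=\max_\alpha\Big\{\langle\alpha,\zeta\rangle-2\varepsilon\Big\|\sum_i\alpha_i\eta_i\Big\|\Big\}\le\varepsilon\Lambda=O_P(1).$$

Let $\delta$ be the minimizer of least norm and put $w=w^\circ+\delta$. The first two assertions follow. The third follows from (9), since $V_\pm(\delta)\le4\varepsilon^2O_P(1+\Delta^2)=O_P(1)$. □

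We also need some facts about ridge directions. Since $x=T_tx+t\Sigma T_tx$, the Cauchy–Schwarz inequality gives

$$\langle w,x\rangle-t\sigma(T_tx)\,\sigma(w)\le\langle w,T_tx\rangle, \tag{12}$$

with equality when $w$ is a positive multiple of $T_tx$. For $s\ge0$ put

$$\phi_x(s)=\max_{\|w\|\le1}\{\langle w,x\rangle-s\,\sigma(w)\}.$$

This function is nonnegative, nonincreasing and 1-Lipschitz, and it vanishes for $s\ge\|\Sigma^{-1/2}x\|$. By (12), $\phi_x(t\sigma(T_tx))=\|T_tx\|$. In particular

$$\phi_{u_*}(q(t))=A(t)-q(t)B(t)=p(t),\quad\text{with unique maximizer }w_t^*, \tag{13}$$

and $M=\phi_{u_*}(R)$ in all cases.

Now let the data be Gaussian, and let $F$ be one of the matrices $T_t$, $t\Sigma^{1/2}T_t$ and $\Sigma^{-1/2}$. Then $\|F\Sigma^{1/2}\|\le1$. So $\|Fu\|$ is a $\sqrt2$-Lipschitz function of a standard normal vector, with root mean square $\|Fu_*\|$. By Gaussian concentration, for each deterministic $t$ the variables

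$$\|T_tu\|-p(t),\qquad t\sigma(T_tu)-q(t),\qquad \|\Sigma^{-1/2}u\|-q(\infty),\qquad \phi_u(q(t))-p(t) \tag{14}$$

have sub-Gaussian tails with absolute constants. For the fourth variable, use that its absolute value is at most the sum of the absolute values of the first two.

**Proof of Lemma 3.1.** *Proof of (a):* If $n_\pm\le r$, then $R_\pm=0$ and there is nothing to prove. Otherwise let $j=\lceil r\rceil$, and choose $j$ disjoint blocks in $I_\pm$, each of size $l=\lfloor n_\pm/j\rfloor\ge n_\pm/(4r)$.

For $x\in\mathbb R^{I_\pm}$ let $f(x)$ be the average of the $j$ block maxima. This function is positively homogeneous and subadditive, and $f(x)\le\|x\|/\sqrt j$. The usual bound on the mean of a normal maximum gives

$$Ef(g)\ge\sqrt{2\log l}-C\ge R_\pm-C'.$$

The vector $(-\langle w,\xi_i\rangle)_{i\in I_\pm}$ equals $\Gamma\Sigma^{1/2}w$ for a standard Gaussian matrix $\Gamma$. The set $S=\{\Sigma^{1/2}w:\|w\|\le1\}$ has $G(S)\le\sqrt r$. By (F2), uniformly on the unit ball,

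$$D_\pm(w)\ge f(\Gamma\Sigma^{1/2}w)-\|\bar\xi_\pm\|\ge\sigma(w)Ef(g)-O_P(1)\ge R_\pm\sigma(w)-O_P(1).$$

Here we also used $E\|\bar\xi_\pm\|^2\le1$.

*Proof of (b):* We first show that

$$\sup_{s\ge0}\{\phi_{u_*}(s)-\phi_u(s)\}\le O_P(\ell). \tag{15}$$

For integers $1\le j\le\Delta$ define $t_j$ by $p(t_j)=j$. By (14) and a union bound, $\max_j|\phi_u(q(t_j))-j|=O_P(\ell)$.

If $\phi_{u_*}(s)<1$, the difference in (15) is less than one. Otherwise $s=q(t)$ for some $t$, and $j=\lfloor p(t)\rfloor$ satisfies $t\le t_j$. Then $\phi_u(s)\ge\phi_u(q(t_j))\ge p(t)-1-O_P(\ell)$. This proves (15).

Let $w^\circ$ maximize $\langle w,u\rangle$ subject to $\|w\|\le1$ and $\sigma(w)\le\sigma(w^*)$. By Lagrange duality and (15),

$$\langle w^\circ,u\rangle=\inf_{s\ge0}\{s\,\sigma(w^*)+\phi_u(s)\}\ge\langle w^*,u_*\rangle-O_P(\ell).$$

For Gaussian data, $u$ is independent of $(\eta_i)$. Given $u$, each $\langle w^\circ,\eta_i\rangle$ is therefore centered normal with variance at most $\sigma(w^*)^2\le1$. Thus $V_\pm(w^\circ)=O_P(1)$. By (10), Lemma 6.1 applies with

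$$s_\pm=(R_\pm+h)\sigma(w^*),\qquad \zeta_i=(-\langle w^\circ,\eta_i\rangle-s_\pm)_+ .$$

By (8), the resulting $w$ satisfies $\langle w-w^\circ,u\rangle=O_P(1)$.

It remains to check that $h\sigma(w^*)\le C\ell$. Put $x=H/(2+\Delta)\ge1$. Since $R\sigma(w^*)\le\Delta$, we have $\sigma(w^*)\le2/x$. Hence $h\sigma(w^*)\le4(\ell^2+\log x)^{1/2}/x\le C\ell$. □

**Proof of Theorem 3.1.** *Proof of (a):* By Lemma 3.1(a) and (14),

$$\hat M\le\phi_u(R)+O_P(1)\le M+O_P(1).$$

Here we use the fourth variable in (14) if $R<q(\infty)$, and the third otherwise.

The lower bound is trivial if $M=0$. If $M>0$, then $A(t_S)-RB(t_S)=M$ by (13), so Lemma 3.1(b) applies to $w^*_{t_S}$. It gives a vector $w$ at which the objective in (3) is at least $M-O_P(\ell)$. Dividing $w$ by $\max(1,\|w\|)$ and using $M\le\Delta$, we get $\hat M\ge M-O_P(\ell)$.

*Proof of (b):* Separability follows from (a). For deterministic $t\le t_S$ we have $p(t)\ge M\to\infty$. By (12) and (14), uniformly over unit vectors $w$,

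$$\langle w,u\rangle-q(t)\sigma(w)\le p(t)\cos\operatorname{Angle}(w,T_tu)+O_P(1). \tag{16}$$

For any deterministic unit vector $x$ we also have $\langle x,T_tu\rangle=x^\top T_tv+O_P(1)$, and so

$$\cos\operatorname{Angle}(T_tu,x)=x^\top T_tv/p(t)+o_P(1).$$

It therefore suffices to prove that $\operatorname{Angle}(\hat w,T_tu)\to0$ in probability.

*Case 1: SVM.* By part (a), Lemma 3.1(a) and (16),

$$M-O_P(\ell)\le\hat M\le\langle\hat w,u\rangle-R\sigma(\hat w)+O_P(1)\le M\cos\operatorname{Angle}(\hat w,T_{t_S}u)+O_P(1).$$

Dividing by $M$ gives the result.

*Case 2: DWD.* We begin with a deterministic argument that needs only $M>0$. Consider the convex problem

$$\text{minimize }J(a)\quad\text{subject to }\ a_++a_-\le\langle w,u_*\rangle,\quad a_\pm\ge R_\pm\sigma(w), \tag{17}$$

on the domain $\|w\|\le1$, $a_\pm>0$. The point $w=w^*_{t_S}$, $a_\pm=R_\pm B(t_S)+M/3$ satisfies the three constraints strictly, and the sublevel sets are compact. So there is a solution $(w^*,a^*)$, with value $J^*$. There are also multipliers $\nu,\nu_\pm\ge0$ such that every solution minimizes

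$$J(a)+\nu\{a_++a_--\langle w,u_*\rangle\}+\sum_\pm\nu_\pm\{R_\pm\sigma(w)-a_\pm\}$$

on the domain, with complementary slackness.

Differentiating in $a_\pm$ gives $n_\pm/(a_\pm^*)^2=\nu-\nu_\pm$. Hence $\nu>0$ and $\omega_\pm:=\nu_\pm/\nu\in[0,1)$. Define $t\le t_S$ by $q(t)=\omega_+R_++\omega_-R_-$. Minimizing in $w$ and using (13), we see that every solution has $w^*=w_t^*$. Complementary slackness gives $a_+^*+a_-^*=A(t)$ and

$$\sum_\pm(1-\omega_\pm)a_\pm^*=A(t)-q(t)B(t)=p(t),\qquad J^*=\nu\,p(t).$$

It follows that $t$ solves (6), and that any other solution $t'$ has $w^*_{t'}=w^*_t$. All coordinates of $u_*$ are positive, so this forces $t'=t$ unless $\Sigma=I$. This proves the assertions made about $t_D$. We may take $t=t_D$ from now on, the choice being immaterial when $\Sigma=I$.

For any $a_\pm>0$, the Cauchy–Schwarz inequality gives $(J^*)^2\le J(a)\sum_\pm n_\pm a_\pm/(a^*_\pm)^2$. Equivalently,

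$$\sum_\pm(1-\omega_\pm)a_\pm\ge p(t)\,J^*/J(a). \tag{18}$$

Next we bound the optimal value of the DWD problem. Apply Lemma 3.1(b) to $w^*_t$, which is allowed because $RB(t)\le A(t)\le\Delta$, and also to $w^*_{t_S}$. Call the resulting vectors $w'$ and $w''$. Fix $\varepsilon\in(0,1)$ and put

$$w=(1-\varepsilon)w'+\varepsilon w'',\qquad s_\pm=(1-\varepsilon)a^*_\pm+\varepsilon R_\pm B(t_S).$$

By convexity, $\|w\|\le1+o_P(1)$, $V_\pm(w)=O_P(1)$ and

$$D_\pm(w)\le s_\pm+O_P(\ell),\qquad \langle w,u\rangle\ge s_++s_-+\varepsilon M-O_P(\ell).$$

Since $M/\ell\to\infty$, with probability tending to one we can choose the intercept so that $a_\pm\ge s_\pm+\varepsilon M/3$ and $\min_i\rho_i\ge\varepsilon M/4$. By (11), this hyperplane has

$$\sum_i1/\rho_i\le(1+o_P(1))J^*/(1-\varepsilon).$$

Rescaling it to have a unit normal vector multiplies the sum by $\|w\|$. As $\varepsilon$ is arbitrary, the lower bound in (11) shows that the mean residuals $\hat a_\pm$ of the DWD hyperplane satisfy $J(\hat a)\le(1+o_P(1))J^*$.

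Finally, $\hat a_\pm>D_\pm(\hat w)\ge R_\pm\sigma(\hat w)-O_P(1)$ by Lemma 3.1(a). Combining this with (18), (2) and (16),

$$\begin{aligned}(1-o_P(1))\,p(t)&\le\langle\hat w,u\rangle-\sum_\pm\omega_\pm\hat a_\pm\\&\le\langle\hat w,u\rangle-q(t)\sigma(\hat w)+O_P(1)\\&\le p(t)\cos\operatorname{Angle}(\hat w,T_tu)+O_P(1).\end{aligned}$$

Dividing by $p(t)$ completes the proof. □

**Proof of Theorem 3.2.** Part (a) follows from (8), because $\sqrt\gamma/\Delta\le r^{-1/2}$. For the other methods it then suffices to show that $\operatorname{Angle}(\hat w,u)\to0$ in probability. Since $\Delta^2\ge r/m$, each of the conditions (b)–(d) implies $\Delta\to\infty$ and $H=O(\Delta)$.

Put $w^\circ=u/\|u\|$. We claim that $V_\pm(w^\circ)=O_P(1)$, and that there is a random $w$ with

$$\|w-w^\circ\|=o_P(1),\qquad D_\pm(w)\le\kappa R_\pm+o_P(\Delta),\qquad V_\pm(w)=O_P(1). \tag{19}$$

The vector $u$ need no longer be independent of $(\eta_i)$, so we leave out one observation at a time. The vector $u_{(i)}=u-\xi_i/n_\pm$ is independent of $\xi_i$. Let

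$$X_i=-\langle u_{(i)},\xi_i\rangle/\|u_{(i)}\|,\qquad Y_i=(r-\|\xi_i\|^2)/n_\pm,$$

with $X_i=0$ if $u_{(i)}=0$. Then

$$EX_i^2\le1,\qquad P(X_i>x)\le e^{-x^2/(2\kappa^2)}\ \ (x\ge0),\qquad EY_i^2\le C\operatorname{tr}(\Sigma^2)/n_\pm^2\le Cr/n_\pm^2 .$$

Projecting $u$ on $u_{(i)}$ gives $\|u\|\ge\|u_{(i)}\|-X_i/n_\pm$. Since $E\sum_iX_i^2/n_\pm^2\le\gamma\le2$, it follows that

$$K:=\max_i\|u_{(i)}\|/\|u\|\le1+o_P(1).$$

Put

$$W_i=\frac{\|u_{(i)}\|X_i+Y_i}{\|u\|}=\frac{r/n_\pm-\langle u,\xi_i\rangle}{\|u\|}.$$

Then $-\langle w^\circ,\eta_i\rangle=W_i-\bar W_\pm$, where $\bar W_\pm$ are the class averages. By the bounds above, the class averages of $W_i^2$ are $O_P(1)$. Hence $V_\pm(w^\circ)=O_P(1)$ and $\bar W_\pm=O_P(1)$.

Now apply Lemma 6.1 with

$$s_\pm=K\kappa(R_\pm+h)+|\bar W_\pm|,\qquad \zeta_i=K\big(X_i-\kappa(R_\pm+h)\big)_++|Y_i|/\|u\| .$$

Its hypothesis holds because, by (10), $\|\zeta\|=O_P(\sqrt r/H)+O_P(\sqrt{\gamma r}/\Delta)=O_P(\sqrt r/H)$. As $h=o(\Delta)$, we obtain (19).

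*Case 1: DWD.* Fix a sufficiently small $\varepsilon\in(0,1/2)$. Eventually $R_+=0$ and $\kappa R_-\le(1-2\varepsilon)\Delta$. Let

$$f=\frac{\sqrt m}{\sqrt m+\sqrt n}\le\frac12,\qquad f'=\max(f,\varepsilon).$$

Take the vector $w$ of (19), with $a_+=f'\langle w,u\rangle$ and $a_-=(1-f')\langle w,u\rangle$.

If $f>\varepsilon$, then eventually $n<m/\varepsilon^2\le r$, and so $R_-=0$. Thus, whichever value $f'$ takes, $\min_i\rho_i\ge\varepsilon\Delta/2$ with probability tending to one. Since $f'\ge f$ and $1-f'\ge(1-\varepsilon)(1-f)$, inequality (11) bounds the optimal DWD value above by

$$(1+o_P(1))\frac{(\sqrt m+\sqrt n)^2}{(1-\varepsilon)\|u\|}.$$

It is bounded below by $J(\hat a)\ge(\sqrt m+\sqrt n)^2/\langle\hat w,u\rangle$. Hence $\cos\operatorname{Angle}(\hat w,u)\ge1-\varepsilon-o_P(1)$, and $\varepsilon$ can be taken arbitrarily small.

*Case 2: SVM and RLR.* Here $R=o(\Delta)$, so (19) gives $\hat M\ge(1-o_P(1))\|u\|$. It is enough to show that, for separable data,

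$$\langle\hat w,u\rangle\ge\hat M. \tag{20}$$

For SVM this follows from (3) and $D_\pm\ge0$.

For RLR with any $\tau>0$, the first order conditions are $\tau w=\sum_i\alpha_iy_ix_i$ and $\sum_i\alpha_iy_i=0$, where $\alpha_i=1/(1+e^{\rho_i})$. Rescale the $\alpha_i$ to sum to one in each class. Then $w$ is a positive multiple of $\tilde w=u+\sum_i\alpha_i\eta_i$. This is a difference of points of the two convex hulls, so $\|\tilde w\|\ge\hat M$.

Within each class, $\alpha_i$ is a decreasing function of $\langle\tilde w,\eta_i\rangle$, and these inner products sum to zero. Chebyshev's sum inequality gives $\sum_i\alpha_i\langle\tilde w,\eta_i\rangle\le0$, that is, $\|\tilde w\|^2\le\langle\tilde w,u\rangle$. This proves (20) for all $\tau$ simultaneously.

*Case 3: MDP.* The span of the $\eta_i$ consists of the vectors $\Xi\beta=\sum_i\beta_i\eta_i$, where $\beta$ sums to zero in each class. For such $\beta$,

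$$|\langle w^\circ,\Xi\beta\rangle|\le\|\beta\|\{mV_+(w^\circ)+nV_-(w^\circ)\}^{1/2}=\|\beta\|\,O_P(\sqrt N).$$

By (F1), $\|\Xi\beta\|\ge(\sqrt r-O_P(\sqrt N))\|\beta\|$ uniformly in $\beta$. Since $N=o(r)$, the projection of $w^\circ$ on this span has norm $O_P(\sqrt{N/r})=o_P(1)$. □

**Proof of Proposition 4.1.** Put $s=\sqrt{k/m}\to\infty$. The hypotheses give $n/m\to\infty$, $\gamma\sim1/m$, $R/s\to\sqrt L$, $R^2\lambda_0\to0$, and eventually $R_+=0$. The limit for MD follows from Theorem 3.2(a).

The components of $u_*$ in the two blocks of (7) have norms $s(1+o(1))$ and $s(c+o(1))$. Let $f_1,f_2$ be their unit directions. Every $w_t^*$ has the form $w(\psi)=f_1\sin\psi+f_2\cos\psi$ with $\psi\in[0,\pi/2]$, and then $\cos\theta(t)=(1+o(1))\cos\psi$. Uniformly in $\psi$,

$$\langle w(\psi),u_*\rangle/s=\sin\psi+c\cos\psi+o(1),\qquad R\sigma(w(\psi))/s=(R/s)\sin\psi+o(1).$$

By (13), $w^*_{t_S}$ maximizes the difference of these two quantities. Taking $\psi=0$ gives $M\ge(c+o(1))s$, while $\Delta=O(s)$, so Theorem 3.1(b) applies. The maximizing $\psi$ tends to $\arctan((1-\sqrt L)_+/c)$, which is the limit for SVM.

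The vector $w^*_{t_D}$ solves (17). If $L=\infty$, feasibility forces its angle $\psi$ to tend to zero. If $L<\infty$, every limit point of $\psi$ lies in the interval

$$\Psi=\{\psi\in[0,\pi/2]:(\sqrt L-1)\sin\psi\le c\cos\psi\}.$$

Every feasible point of (17) has $J(a)\ge n/\langle w,u_*\rangle$. Conversely, fix $\psi$ satisfying the inequality in $\Psi$ strictly. The choice $a_+=s\sqrt{m/n}$, $a_-=\langle w(\psi),u_*\rangle-a_+$ is eventually feasible, and it gives $J(a)\sim n/\langle w(\psi),u_*\rangle$.

Therefore every limit point maximizes $\sin\psi+c\cos\psi$ on $\Psi$. The maximizer is $\arctan(1/c)$ if $\sqrt L\le1+c^2$, and it is the endpoint $\arctan(c/(\sqrt L-1))$ otherwise. □

**Proof of Theorem 3.3.** It suffices to obtain failure along a subsequence. In (a) and (b) we may therefore assume that one of the first two cases below holds.

*Case 1: SVM and DWD, with $m\ge c_0k$ for some $c_0>0$.* Take $v=\sqrt{\gamma k}\,\mathbf e_1$. Then $\theta_0\to\pi/4$ and $\|u\|=O_P(1)$. Let $f$ be the unit direction of the component of $u$ in the first block, so that $\langle f,\mathbf e_1\rangle\to1/\sqrt2$ in probability.

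Given $u$, the law of $(\eta_i)$ is invariant under the orthogonal maps of the first block that fix $f$. These maps fix $u$, and $\hat w$ is an orthogonally equivariant function of $(u,(\eta_i))$. So the component of $\hat w$ in the first block orthogonal to $f$ is conditionally spherically symmetric in dimension $k-1$. Its inner product with $\mathbf e_1$ has second moment at most $1/(k-1)$, and hence

$$\langle\hat w,\mathbf e_1\rangle=\langle\hat w,f\rangle/\sqrt2+o_P(1).$$

If (1) held, we would have $\|\hat w-f\|=o_P(1)$, and then $V_+(\hat w-f)=o_P(1)$ by (9). Given $u$, the numbers $\langle f,\eta_i\rangle$, $i\in I_+$, are distributed as a centered standard normal sample of size $m\to\infty$. The empirical law of the $\langle\hat w,\eta_i\rangle$, $i\in I_+$, would thus converge to $N(0,1)$ in probability, forcing $D_+(\hat w)\to\infty$ in probability. But separation requires $D_+(\hat w)<\langle\hat w,u\rangle=O_P(1)$, a contradiction.

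*Case 2: SVM and DWD, with $m=o(k)$ and $2m\log_+(n/k)/k\to L$.* Here $L\in(0,\infty]$ in (b), and $L\in(1,\infty]$ in (a). By Proposition 4.1, the limit differs from $\lim\theta_0=\arctan(1/c)$. For SVM any $c>0$ will do, and for DWD we choose $c$ with $1+c^2<\sqrt L$.

*Case 3: RLR.* For fixed separable data, the RLR direction tends to the SVM direction as $\tau\downarrow0$ [19]. We recall the argument, allowing for the intercept. The minimum of the RLR objective tends to zero, so $\min_i\rho_i\to\infty$ and $\|w\|\to\infty$. Comparison with the SVM hyperplane scaled to the same norm gives

$$\log(1+e^{-\min_i\rho_i})\le Ne^{-\|w\|\hat M/2}.$$

Hence $\min_i\rho_i\ge\|w\|\hat M/2-\log(2N)$ for small $\tau$, and every limit point of $w/\|w\|$ solves (3).

We can therefore choose deterministic penalties so small that the angle between the RLR and SVM normal vectors tends to zero in probability. Failure of (1) for SVM then implies failure for RLR.

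*Case 4: MDP, with $n\ge c_0k$ for some $c_0>0$.* Take $v=k\,\mathbf e_1$, so that $\theta_0\to0$. Since $\hat w$ is orthogonal to every $\eta_i$, (9) gives

$$V_-(\mathbf e_1)=V_-(\mathbf e_1-\hat w)\le\|\mathbf e_1-\hat w\|^2\,O_P(1).$$

The left side tends to one in probability. Hence $\operatorname{Angle}(\hat w,v)$ does not tend to zero in probability. □

## References

[1] J. Ahn, J.S. Marron, The maximal data piling direction for discrimination, Biometrika 97 (2010) 254–259.

[2] K.P. Bennett, E.J. Bredensteiner, Duality and geometry in SVM classifiers, in: Proc. 17th International Conference on Machine Learning, 2000, pp. 57–64.

[3] A. Bolivar-Cime, L.M. Cordova-Rodriguez, Binary discrimination methods for high-dimensional data with a geometric representation, Comm. Statist. Theory Methods 47 (2018) 2720–2740.

[4] A. Bolivar-Cime, J.S. Marron, Comparison of binary discrimination methods for high dimension low sample size data, J. Multivariate Anal. 115 (2013) 108–121.

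[5] Y. Cao, Q. Gu, M. Belkin, Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures, 2021, arXiv:2104.13628.

[6] K. Chaudhuri, K. Ahuja, M. Arjovsky, D. Lopez-Paz, Why does throwing away data improve worst-group error?, in: Proc. 40th International Conference on Machine Learning, 2023.

[7] C. Cortes, V.N. Vapnik, Support-vector networks, Mach. Learn. 20 (1995) 273–297.

[8] V. Goodman, Characteristics of normal samples, Ann. Probab. 16 (1988) 1281–1290.

[9] P. Hall, J.S. Marron, A. Neeman, Geometric representation of high dimension, low sample size data, J. R. Stat. Soc. Ser. B 67 (2005) 427–444.

[10] H. Huang, Q. Yang, Large dimensional analysis of general margin based classification methods, 2019, arXiv:1901.08057.

[11] H. Jeong, X. Li, Y. Plan, Ö. Yılmaz, Sub-Gaussian matrices on sets: optimal tail dependence and applications, Comm. Pure Appl. Math. 75 (2022) 1713–1754; arXiv:2001.10631.

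[12] A. Kammoun, M.-S. Alouini, On the precise error analysis of support vector machines, 2020, arXiv:2003.12972.

[13] S. le Cessie, J.C. van Houwelingen, Ridge estimators in logistic regression, Appl. Statist. 41 (1992) 191–201.

[14] J. Lyu, K. Zhou, Y. Zhong, A statistical theory of overfitting for imbalanced classification, 2025, arXiv:2502.11323.

[15] J.S. Marron, M.J. Todd, J. Ahn, Distance-weighted discrimination, J. Amer. Statist. Assoc. 102 (2007) 1267–1271.

[16] Y. Nakayama, Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model, 2026, arXiv:2609.39173.

[17] Y. Nakayama, K. Yata, M. Aoshima, Support vector machine and its bias correction in high-dimension, low-sample-size settings, J. Statist. Plann. Inference 191 (2017) 88–100.

[18] G. Raskutti, M.J. Wainwright, B. Yu, Restricted eigenvalue properties for correlated Gaussian designs, J. Mach. Learn. Res. 11 (2010) 2241–2259.

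[19] S. Rosset, J. Zhu, T. Hastie, Margin maximizing loss functions, in: Advances in Neural Information Processing Systems 16, 2004.

[20] A. Takeda, H. Mitsugi, T. Kanamori, A unified classification model based on robust optimization, Neural Comput. 25 (2013) 759–804.

[21] R. Vershynin, High-Dimensional Probability, first ed., Cambridge University Press, Cambridge, 2018.

[22] K. Wang, C. Thrampoulidis, Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting and regularization, 2020, arXiv:2011.09148.
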